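# How many correlations can response bias reverse at once? Joint breakdown theory for rating-scale data

Claude

*Autonomous unpublished manuscript*

## Abstract

A few biased respondents can reverse the correlation between two rating scales. Surveys, however, report whole tables of correlations, and all entries are contaminated by the same respondents. We ask how many signs must survive when a fraction $\varepsilon$ of the respondents answers arbitrarily. For variables with a common mean and a common positive covariance, we find this number exactly, for every $\varepsilon$ and every table size. Our main result covers factor models with a fixed number of factors and randomly drawn variables, whose loadings may have any signs. In the limit of many variables and weak covariances, the guaranteed surviving share is asymptotic to $(1-\varepsilon)/\varepsilon$ times the value of an explicit semidefinite program. For positively correlated variables centered on the scale $[-1,1]$, this value is the average covariance. We also give a model-free lower bound on the contamination needed to break an entire table, and show that it is attained for infinitely many table sizes. All results concern population Pearson correlations.

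## 1 Introduction

Welz et al. (2023) study how careless responding and faking distort the Pearson correlation of two rating-scale variables. They find that a prevalence of about 5% can be enough to reverse a finding. The responses that achieve this place one variable at the top of its scale and the other at the bottom.

With three positively correlated variables, no respondent can do this to all three pairs, because a scale has only two ends. The worst cases for different entries of a correlation table are thus incompatible. This raises a question that pairwise breakdown values cannot answer: *how many of the correlations in a table can one group of biased respondents reverse at the same time?*

We give three answers, counting a correlation as broken when it is driven to zero or beyond. First, for variables with a common mean and a common positive covariance, the answer is a staircase. As contamination grows, the breakable share of a large table jumps from $0$ to $1/2$, then to $2/3$, $3/4$, and so on, at thresholds that we determine exactly. In an example with 30 scales, 5.3% contamination can break 225 of the 435 correlations, yet 13.6% cannot break a 226th.

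Second, we treat large factor models with weak covariances, allowing unequal means, cross-loadings, and correlations of both signs. We find the leading term of the share of signs that must survive, including its constant. The constant measures how much of the covariance matrix can be captured by a correlation matrix that never contradicts its signs.

Third, we drop the model. If the $p$ variables are centered on $[-1,1]$, have variances at least $v$, and have correlations at least $r$ in absolute value, then breaking the whole table requires $\varepsilon/(1-\varepsilon)\ge(p-1)vr^2$. Certain tables built from Hadamard matrices attain this bound.

## 2 Literature

### 2.1 Breakdown of Correlations

The effects of careless responding on correlations and factor structure are documented by Schmitt & Stults (1985), Credé (2010), and Huang et al. (2015). On the theoretical side, Capéraà & Guillem (1997) define breakdown through the loss of a correlation's sign, and Raymaekers & Rousseeuw (2021) derive bias curves and breakdown values for correlations of bounded transformations. The closest work to ours is Welz et al. (2023), who carry this analysis over to rating scales and mean scores. These breakdown values concern one pair of variables. The breakdown value of Welz et al. is recovered as the first step of the staircase in Theorem 1.

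Related sensitivity measures are studied by Broderick et al. (2020) and Ke & Avella Medina (2026), and Werner (2021) considers reversing all coefficients of a ranking rule. The principle that one perturbation must serve for all outcomes appears in Fogarty & Small (2016), in the context of unmeasured confounding. We are not aware of earlier results on the number of correlations that can break down together.

### 2.2 Constraints on Joint Dependence

The attainable correlations of symmetric binary variables are described by the cut polytope (Deza & Laurent, 1997; Huber & Marić, 2017). Making a prescribed set of pairs negatively correlated is the subject of vector coloring (Karger et al., 1998) and cubical coloring (Šámal, 2015). Theorem 1 combines the clique argument of that literature with the theorem of Turán (1941), while accounting for the shift in means that contamination causes.

The program in Theorem 2 is of the type used by Goemans & Williamson (1995), with sign constraints in the spirit of Schrijver (1979). Such programs usually only approximate the underlying discrete problem, whereas here the program gives the exact leading constant. The sign pattern in Theorem 3 is classical. It comes from symmetric Hadamard matrices with constant diagonal (Goethals & Seidel, 1970), and corresponds to a complementary pair of equiangular tight frames with entries $\pm1$ (see Fickus et al., 2017).

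## 3 Methodology

### 3.1 Setup

Let $X_1,\dots,X_p$ be item responses or mean scores. We rescale each variable so that its lowest and highest possible values are $-1$ and $1$. Under the model distribution $F$, they have means $\mu_i$, covariances $\Sigma_{ij}$, positive variances, and correlations $\rho_{ij}$. A variable is *centered* if $\mu_i=0$.

Following Huber (1964), we observe
$$G=(1-\varepsilon)F+\varepsilon H,\qquad 0<\varepsilon<1,$$
where $H$ is any distribution on the possible response vectors. Throughout, we write
$$t=\frac{1-\varepsilon}{\varepsilon}.$$

**Definition 1 (Survival curve).** A pair $\{i,j\}$, $i\ne j$, *survives* $H$ if $\rho_{ij}\operatorname{Cor}_G[X_i,X_j]>0$, and is *broken* otherwise. Let $N_H$ be the number of surviving pairs. The survival curve of $F$ is
$$N(\varepsilon,F)=\min_H N_H,$$
and the *joint breakdown value* is $\varepsilon^*(F)=\inf\{\varepsilon:N(\varepsilon,F)=0\}$.

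A pair with $\rho_{ij}=0$ has no sign to preserve and never counts as surviving. We say that a number $x$ *conforms* to a number $y$ if $x=0$ or $xy>0$.

### 3.2 Main Results

We begin with a guarantee that can be computed for any table.

**Proposition 1.** *Put $\gamma_{ij}=\Sigma_{ij}/\big((1+|\mu_i|)(1+|\mu_j|)\big)$ and $\gamma=\max_{i\ne j}|\gamma_{ij}|$. Let $K$ be positive semidefinite with $K_{ii}\le1$, and let $K_{ij}$ conform to $\Sigma_{ij}$ for all $i\neq j$. Then*
$$N(\varepsilon,F)\ \ge\ \frac{t\sum_{i\ne j}K_{ij}\gamma_{ij}-p}{2(1+t\gamma)}.\tag{1}$$

All proofs are in Appendix A. For homogeneous tables we can give the entire survival curve. For $k\ge2$, define
$$a_k=\min_{x\in\{-1,\,-1+2/k,\,\dots,\,1\}}\left\{(1-\varepsilon)(x-\mu)^2-\frac{1-x^2}{k-1}\right\}.\tag{2}$$

**Theorem 1 (Homogeneous tables).** *Suppose that $\mu_i=\mu$ for all $i$ and $\Sigma_{ij}=c>0$ for all $i\ne j$. Let $\omega$ be the largest $k\in\{2,\dots,p\}$ with $tc+a_k\le0$, and let $\omega=1$ if there is none. Then $N(\varepsilon,F)$ is the number of within-group pairs when $p$ objects are divided into $\omega$ groups whose sizes differ by at most one.*

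*If $\mu=0$, the condition $tc+a_k\le0$ reads*
$$tc\le\frac1{k-1}\quad(k\text{ even}),\qquad\quad tc\le\frac1k+\frac{\varepsilon}{k^2}\quad(k\text{ odd}).$$

For $k=2$, the condition is $(1-\varepsilon)c+\varepsilon(1-\varepsilon)\mu^2\le\varepsilon$. With $c=\operatorname{Var}_F[X]$, this gives Proposition 2 of Welz et al. (2023). In the centered case, Theorem 1 also shows that (1), with all $K_{ij}=1$, is an equality whenever $tc=1/(k-1)$ for an even divisor $k$ of $p$.

Real tables have unequal entries and mixed signs. We describe them by a factor model whose variables are drawn from a pool.

**Assumption 1 (Factor model).** *Let $\pi$ be a probability distribution on a compact set $\Omega\subset(\mathbb R^d\setminus\{0\})\times(-1,1)$, and let $z_i=(\lambda_i,\mu_i)$, $i\ge1$, be independent draws from $\pi$. For each $p$, the model distribution $F_p$ has means $\mu_1,\dots,\mu_p$ and covariances*
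$$\Sigma_{ij}=\tau_p\,s_is_j\langle\lambda_i,\lambda_j\rangle\quad(i\ne j),\qquad s_i=\sqrt{1-\mu_i^2},$$
*where $\tau_p>0$ is nonrandom.*

The $\lambda_i$ are loadings relative to $s_i$, the largest standard deviation possible at mean $\mu_i$. The factor $\tau_p$ sets the overall strength of the covariances. The distribution $\pi$ may be discrete or continuous.

For $z=(\lambda,\mu)$ and $z'=(\lambda',\mu')$, write $\varphi(z,z')=\langle\lambda,\lambda'\rangle$. Call a kernel $K$ *admissible* if it conforms to $\varphi$ almost everywhere under $\pi\otimes\pi$, and $K(z,z')=\langle f(z),f(z')\rangle$ for a measurable map $f$ into the unit ball of $\ell^2$. Define
$$\kappa(\pi)=\sup_{K\text{ admissible}}\iint K\varphi\ d\pi\,d\pi.\tag{3}$$
If $\pi$ is supported on $m$ points, this is a semidefinite program of order $m$.

**Theorem 2 (Factor models).** *Under Assumption 1, let $\varepsilon_p$ be contamination fractions such that*
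$$\theta_p:=\tau_p\,\frac{1-\varepsilon_p}{\varepsilon_p}\to0\qquad\text{and}\qquad p\,\theta_p\to\infty.$$
*Suppose that $\sup_p\varepsilon_p<1$, or that all variables are centered. Then, almost surely,*
$$\frac{N(\varepsilon_p,F_p)}{\binom p2}=\big(\kappa(\pi)+o(1)\big)\,\theta_p .$$

The theorem covers any fixed contamination fraction when covariances are weak. For centered variables, it also covers fixed covariances when $\varepsilon_p\to1$. We do not obtain a rate for the error term, but Proposition 1 remains available at finite $p$.

The contamination constructed in the proof leaves every mean unchanged. It sorts similar variables into many small groups and mostly answers alike within each group. This gives up the within-group pairs in order to break nearly all others.

**Corollary 1.** *Let $\lambda,\lambda'$ be independent loadings drawn from $\pi$. Then*
$$\frac{(\mathbb E\|\lambda\|)^2}{d}\ \le\ \kappa(\pi)\ \le\ \mathbb E|\langle\lambda,\lambda'\rangle|.$$
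*The lower bound is attained if and only if $\mathbb E[\lambda\lambda^\top/\|\lambda\|]$ is a multiple of the identity. The upper bound is attained if the pool splits into mutually uncorrelated clusters, within each of which all covariances are positive after reverse-scoring some variables.*

In particular, for centered and positively correlated variables in the regime of Theorem 2,
$$\text{guaranteed surviving share}\ \sim\ \frac{1-\varepsilon}{\varepsilon}\times\text{average covariance}.$$

We now remove all structural assumptions. Recall that a Hadamard matrix is a square matrix with entries $\pm1$ and orthogonal columns. One exists for every order that is a power of two.

**Theorem 3 (Arbitrary tables).** *Let $v=\min_i\Sigma_{ii}/(1+|\mu_i|)^2$ and $r>0$. Every $H$ breaks at most $p^2/\big(2(1+tvr^2)\big)$ pairs with $|\rho_{ij}|\ge r$. In particular, if $|\rho_{ij}|\ge r$ for all pairs, then*
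$$\varepsilon^*(F)\ \ge\ \frac{(p-1)vr^2}{1+(p-1)vr^2}.\tag{4}$$
*If a Hadamard matrix of order $h\ge2$ exists, then for $p=h^2$, $r=1/(h+1)$, and every $v\in(0,1]$, equality holds for some centered $F$ on $\{-1,0,1\}^p$ with all correlations equal to $\pm r$.*

### 3.3 Results for Additive Variables

Suppose now that $X_i$ is the mean of $J_i$ items measuring construct $i$.

**Corollary 2.** *Suppose that every item of construct $i$ has mean $\mu_i$, and has covariance $c_{ij}$ with every item of construct $j\ne i$. Then the survival curve of the $p$ mean scores does not depend on $J_1,\dots,J_p$.*

Welz et al. (2023) find that breakdown values decrease with scale length. Their comparison holds the correlation between the *scores* fixed, while Corollary 2 holds the *items* fixed. Adding parallel items changes the variances of the scores, but not the means and covariances that decide which signs survive. The corollary concerns signs at a given $\varepsilon$. It does not affect their argument that long questionnaires provoke more carelessness.

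## 4 Evaluation at Various Distributions

### 4.1 Survival Curves

Consider $p=30$ scores of ten items each, with within-construct item correlation $0.4$ and correlation $0.3$ between any two scores. We use the centered response distributions in Table 1 of Welz et al. (2023). With five, seven, and nine categories, the rescaled item variances are $1.6/4$, $2.3/9$, and $3.25/16$. The covariance $c$ is $0.3\times0.46$ times the item variance. Table 1 lists selected steps from Theorem 1.

| Step $k$ | Breakable pairs (of 435) | 5 categories | 7 categories | 9 categories |
|---|---|---|---|---|
| 2 | 225 | 5.2% | 3.4% | 2.7% |
| 3 | 300 | 13.7% | 9.3% | 7.6% |
| 4 | 337 | 14.2% | 9.6% | 7.8% |
| 6 | 375 | 21.6% | 15.0% | 12.3% |
| 10 | 405 | 33.2% | 24.1% | 20.1% |
| 30 | 435 | 61.6% | 50.6% | 44.8% |

Table 1: Smallest contamination fraction (rounded) at which the given number of correlations can be broken together.

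A pairwise analysis declares all 435 correlations vulnerable from the first row on. About half of them can indeed be lost together at that point. Losing all of them takes more than ten times as many biased respondents.

### 4.2 The Role of the Sign Pattern

The sizes of the correlations do not determine the survival curve. Take three equally frequent types of variables, with unit loading vectors whose mutual inner products equal $\rho\in(0,1/2]$. Corollary 1 gives $\kappa=(1+2\rho)/3$. If the inner products are $-\rho$ instead, then $\kappa=(1+\rho)/3$. Indeed, the off-diagonal entries of an admissible $3\times3$ matrix sum to at least $-3$, and the choice $-1/2$ attains this.

Theorem 3 shows how large the effect can be. Take 16 centered variables with variance $1/4$ and correlations $\pm0.2$. Each single correlation breaks at 4.8% contamination. If all are positive, breaking all 120 requires 42.9%. With the Hadamard sign pattern the threshold is 13.0%, and no table with these means, variances, and absolute correlations has a lower one.

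## A Proofs

### A.1 Useful Lemmata

**Lemma A.1.** *For any $H$ on $[-1,1]^p$, put $\Delta_i=\mathbb E_H[X_i]-\mu_i$ and*
$$A=\operatorname{Cov}_H[X]+(1-\varepsilon)\Delta\Delta^\top .$$
*Then $\operatorname{Cov}_G[X]=\varepsilon(t\Sigma+A)$, and*
$$A_{ii}\le1-\mu_i^2-2\mu_i\Delta_i\le(1+|\mu_i|)^2.$$
*Moreover, some distribution on $\{-1,1\}^p$ has the same surviving pairs as $H$.*

*Proof.* The identity is the law of total covariance. Next,
$$A_{ii}\le\mathbb E_H[(X_i-\mu_i)^2]\le1-2\mu_i\mathbb E_H[X_i]+\mu_i^2,$$
which gives both bounds. Finally, given $X\sim H$, round the coordinates independently to $\pm1$ with conditional means $X_i$. This preserves all $\mathbb E_H[X_i]$ and all $\mathbb E_H[X_iX_j]$ with $i\neq j$. □

We may therefore use any $H$ on the cube $[-1,1]^p$. A pair is broken exactly when $\Sigma_{ij}(t\Sigma_{ij}+A_{ij})\le0$.

**Lemma A.2.** *Fix $H$, and let $D_i>0$ satisfy $A_{ii}\le D_i^2$. Put $\gamma_{ij}=\Sigma_{ij}/(D_iD_j)$ and $\gamma=\max_{i\ne j}|\gamma_{ij}|$. For $K$ as in Proposition 1,*
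$$p+2N_H(1+t\gamma)\ \ge\ t\sum_{i\ne j}K_{ij}\gamma_{ij}.$$

*Proof.* Let $\tilde A_{ij}=A_{ij}/(D_iD_j)$. Both $K$ and $\tilde A$ are positive semidefinite with entries in $[-1,1]$. Since $\operatorname{tr}(K\tilde A)\ge0$, we have $\sum_{i\ne j}K_{ij}\tilde A_{ij}\ge-p$. The quantity $K_{ij}(t\gamma_{ij}+\tilde A_{ij})$ is at most $0$ for a broken pair, by conformity. It is at most $1+t\gamma$ for a surviving pair. Summing over $i\ne j$ proves the claim. □

Taking $D_i=1+|\mu_i|$ proves Proposition 1.

The next two lemmata reduce (3) to a finite program. The first is needed because exactly uncorrelated pairs may have positive probability.

**Lemma A.3.** *There is a countable family $\mathcal V$ of subspaces of $\mathbb R^d$ such that $\pi\otimes\pi$-almost every pair with $\langle\lambda,\lambda'\rangle=0$ satisfies $(\lambda,\lambda')\in V\times V^\perp$ for some $V\in\mathcal V$.*

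*Proof.* We work with the law of $\lambda$. For $j=1,\dots,d$ in turn, let $\mathcal V_j$ consist of the $j$-dimensional subspaces $V$ for which
$$V^\circ=V\setminus\bigcup\{V':V'\in\mathcal V_1\cup\dots\cup\mathcal V_{j-1}\}$$
has positive mass. By construction, every subspace of dimension below $j$ has zero mass outside the union in this display. Hence the sets $V^\circ$, $V\in\mathcal V_j$, have pairwise null intersections, and $\mathcal V_j$ is countable.

Let $\mathcal V=\bigcup_j\mathcal V_j$. Since $\mathbb R^d$ itself is considered at step $d$, the sets $V^\circ$, $V\in\mathcal V$, cover almost every $\lambda$. If $\lambda'\notin V^\perp$, then $V\cap(\lambda')^\perp$ has smaller dimension than $V$, so it meets $V^\circ$ in a null set. Fubini's theorem completes the proof. □

Consider a finite Borel partition $\mathcal P$ of $\Omega$ with $\varphi>0$ on $U\times U$ for each cell $U$. By compactness, this holds whenever the cells are small enough. Discard the null cells and call the others $U_1,\dots,U_m$. Put
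$$w_a=\pi(U_a),\qquad\bar\lambda_a=\mathbb E[\lambda\mid U_a],\qquad C_{ab}=\langle\bar\lambda_a,\bar\lambda_b\rangle.$$
Call a pair $a\ne b$ *pure* if $\operatorname{sign}\varphi\in\{-1,0,1\}$ is almost everywhere constant on $U_a\times U_b$. That sign is then the sign of $C_{ab}$. Let $\kappa_{\mathcal P}$ be the maximum of $\sum_{a,b}w_aw_bK_{ab}C_{ab}$ over matrices $K\succeq0$ such that $K_{aa}\le1$ and $K_{ab}$ conforms to $C_{ab}$ for every pure pair.

**Lemma A.4.** *(i) For each such $\mathcal P$, there are numbers $g_a\ge0$ and a symmetric matrix $B$ with zero diagonal such that*
$$\sum_aw_ag_a=\kappa_{\mathcal P},\qquad Q:=\operatorname{diag}(g_a/w_a)-C-B\succeq0,$$
*and $B_{ab}\,\varphi\ge0$ almost everywhere on $U_a\times U_b$.*

*(ii) There are partitions $\mathcal P_n$ with cell diameters tending to zero and $\limsup_n\kappa_{\mathcal P_n}\le\kappa(\pi)$.*

*Proof.* (i) Apart from $K\succeq0$, all constraints are affine, and the positive definite matrix $I$ is feasible. Hence Lagrange multipliers exist and there is no duality gap (Rockafellar, 1970, Theorem 28.2). Write the Lagrangian as
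$$\sum_{a,b}w_aw_bK_{ab}(C_{ab}+B_{ab})+\sum_aw_ag_a(1-K_{aa}),$$
where $g_a\ge0$, the matrix $B$ vanishes off the pure pairs, and $B_{ab}C_{ab}\ge0$. Its supremum over $K\succeq0$ is finite exactly when $Q\succeq0$, and it then equals $\sum_aw_ag_a$.

(ii) Choose nested partitions with diameters tending to zero. We require that $\{\lambda\in V\}$ and $\{\lambda\in V^\perp\}$ be unions of cells of $\mathcal P_n$ for the first $n$ members of $\mathcal V$. Then almost every $(z,z')$ lies in a product of two cells of some $\mathcal P_n$ on which $\operatorname{sign}\varphi$ is constant. This follows from continuity where $\varphi\ne0$, and from Lemma A.3 where $\varphi=0$.

View a maximizer for $\mathcal P_n$ as a step kernel $K_n$, so that $|K_n|\le1$ and $\iint K_n\varphi=\kappa_{\mathcal P_n}$. Pass to a subsequence that attains the limit superior and converges weakly in $L^2(\pi\otimes\pi)$, say to $K$. It suffices to show that $K$ agrees almost everywhere with an admissible kernel.

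On each product of cells where $\operatorname{sign}\varphi$ is constant, all later $K_n$ conform to $\varphi$. Weak limits preserve this, so $K$ conforms to $\varphi$ almost everywhere. Moreover, $K$ defines a positive Hilbert–Schmidt operator, so $K=\sum_lf_l\otimes f_l$ with orthogonal $f_l\in L^2(\pi)$. For a Borel set $U$ and an orthonormal basis $(\psi_q)$ of $L^2(U,\pi)$, Fatou's lemma gives
$$\int_U\sum_lf_l^2\,d\pi=\sum_q\langle\psi_q,K\psi_q\rangle\le\liminf_n\sum_q\langle\psi_q,K_n\psi_q\rangle=\liminf_n\int_UK_n(z,z)\,d\pi\le\pi(U).$$
Thus $f=(f_l)_l$ lies in the unit ball of $\ell^2$ almost everywhere. □

### A.2 Proof of Theorem 1

By Lemma A.1, we may take $H$ on $\{-1,1\}^p$. Suppose that all pairs among some $k$ variables are broken. Let $S$ be the average of these variables, and let $\bar\Delta=\mathbb E_H[S-\mu]$. We have
$$A_{ij}=\mathbb E_H[(X_i-\mu)(X_j-\mu)]-\varepsilon\Delta_i\Delta_j .$$
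Over the pairs among these variables, the average of $X_iX_j$ is $S^2-(1-S^2)/(k-1)$. The average of $\Delta_i\Delta_j$ is at most $\bar\Delta^2$, which is at most $\mathbb E_H[(S-\mu)^2]$. Hence the average of $A_{ij}$ is at least
$$\mathbb E_H\left[(1-\varepsilon)(S-\mu)^2-\frac{1-S^2}{k-1}\right]\ge a_k.$$
Each of these pairs has $tc+A_{ij}\le0$. Therefore $tc+a_k\le0$, and so $k\le\omega$.

Turán's theorem states that a graph on $p$ vertices without a clique of size $\omega+1$ has at most as many edges as the complete $\omega$-partite graph with nearly equal parts. Applied to the graph of broken pairs, it gives the claimed lower bound on $N_H$.

Conversely, let $\omega\ge2$ and let $x$ attain the minimum in (2) for $k=\omega$. Divide the variables into $\omega$ nearly equal groups. Under $H$, a uniformly random set of $\omega(1+x)/2$ groups is answered with $1$, and the rest with $-1$. Every variable then has mean $x$, and variables in different groups have covariance $-(1-x^2)/(\omega-1)$. All between-group pairs thus have $A_{ij}=a_\omega$ and are broken.

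If $\mu=0$, the expression in (2) increases with $x^2$. Substituting $x=0$ for even $k$ and $x=1/k$ for odd $k$ gives the last statement. □

### A.3 Proof of Theorem 2

Write $\theta=\theta_p$, $\kappa=\kappa(\pi)$, and $\varphi_{ij}=\varphi(z_i,z_j)$.

**Upper bound.** We construct $H$ in terms of $Y_i=(X_i-\mu_i)/s_i$. The constraint $|X_i|\le1$ becomes
$$Y_i\in I(\mu_i),\qquad I(\mu)=[-1/b(\mu),\,b(\mu)],\qquad b(\mu)=\sqrt{\frac{1-\mu}{1+\mu}}.$$
By compactness, there are $\beta,\Lambda>0$ with $[-\beta,\beta]\subset I(\mu)$ and $\|\lambda\|\le\Lambda$ throughout $\Omega$. Our $Y_i$ will have mean zero, so that $\Delta=0$ and
$$t\Sigma_{ij}+A_{ij}=s_is_j\big(\theta\varphi_{ij}+\mathbb E_H[Y_iY_j]\big),\qquad i\ne j.\tag{A.1}$$

Fix $\eta\in(0,1/2)$. By Lemma A.4(ii), we can choose a partition with $\kappa_{\mathcal P}\le\kappa+\eta$ and diameters at most $\eta^2$, and with $(1-\eta)I(\mu')\subset I(\mu)$ whenever $\mu,\mu'$ occur in the same cell. Take $g$, $B$, and $Q$ from Lemma A.4(i). For each cell, put $b_a=b(\mu')$ for some $\mu'$ occurring in it.

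Almost surely, no $z_i$ lies in a discarded cell, the number $p_a$ of variables in $U_a$ satisfies $p_a/p\to w_a$, and $B_{ab}\varphi_{ij}\ge0$ whenever $z_i\in U_a$, $z_j\in U_b$, and $i\neq j$. We work on this event and take $p$ large. The distribution $H$ mixes two components, with weights $1-\eta$ and $\eta$.

*Step 1: The first component cancels the cell averages.* Put $\theta'=\theta/(1-\eta)^3$. Divide the variables of cell $a$ into
$$n_a=\left\lfloor\frac{w_a}{\theta'(g_a+\eta)}\right\rfloor$$
groups whose sizes differ by at most one. Let $T=\sqrt{\theta'}\,Q^{1/2}\xi$, where $\xi$ has independent uniform $\pm1$ coordinates. Then $T$ has mean zero and covariance $\theta'Q$. Since $\theta\to0$, we have $T_a\in[-1/b_a,b_a]$ for large $p$.

Given $T$, proceed independently in each cell. Round $n_a(T_a+1/b_a)/(b_a+1/b_a)$ at random to an adjacent integer, preserving its mean. Give the value $b_a$ to that many groups, chosen uniformly, and the value $-1/b_a$ to the other groups. Let $V_i$ be the value of the group of variable $i$, and set $Y_i=(1-\eta)V_i\in I(\mu_i)$.

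For $z_i\in U_a$ we have $\mathbb E[V_i\mid T]=T_a$. Thus $V_i$ has mean zero and, taking only the values $b_a$ and $-1/b_a$, variance one. For variables in distinct cells $a$ and $b$,
$$\mathbb E[V_iV_j]=\theta'Q_{ab}=-\theta'(C_{ab}+B_{ab}).$$

Within cell $a$, the group values are exchangeable, with a common covariance $c_a$. Given $T$, their average has mean $T_a$ and variance $O(n_a^{-2})=O(\theta^2)$. Computing the variance of this average in two ways gives
$$\frac1{n_a}+\Big(1-\frac1{n_a}\Big)c_a=\theta'\Big(\frac{g_a}{w_a}-C_{aa}\Big)+O(\theta^2).$$
Since $1/n_a\ge\theta'(g_a+\eta)/w_a$, for large $p$ we get $(1-1/n_a)c_a\le-\theta'C_{aa}<0$. Hence $c_a\le-\theta'C_{aa}$.

Recall that $\varphi>0$ within cells. So whenever $z_i\in U_a$ and $z_j\in U_b$ lie in different groups, whether or not $a=b$, the first component contributes
$$(1-\eta)^3\,\mathbb E[V_iV_j]=-\theta(C_{ab}+R_{ij}),\qquad\text{with }R_{ij}\varphi_{ij}\ge0,\tag{A.2}$$
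to $\mathbb E_H[Y_iY_j]$.

*Step 2: The second component cancels the remainder exactly.* For $z_i\in U_a$, put $e_i=\lambda_i-\bar\lambda_a$ and $m_i=(\lambda_i+\bar\lambda_a)/2$. Then $\|e_i\|\le\eta^2$ and $\|m_i\|\le\Lambda$. For $z_j\in U_b$,
$$\langle e_i,m_j\rangle+\langle m_i,e_j\rangle=\varphi_{ij}-C_{ab}.$$
Put $x=\beta^2/(2d\eta\Lambda\theta)$. Let $n$ be the largest even integer with $n-1\le x$, and let $\alpha=(n-1)/x\le1$. Divide all $p$ variables into $n$ *teams* whose sizes differ by at most one.

Draw a uniform perfect matching of the teams and a uniform coordinate $l\in\{1,\dots,d\}$. For each matched pair of teams, draw a uniform order and a uniform sign $\zeta$. All draws are independent. Set
$$Y_i=\zeta\beta\,e_{il}/\eta^2\ \text{ in the first team},\qquad Y_j=-\zeta\alpha\beta\,m_{jl}/\Lambda\ \text{ in the second}.$$
These values lie in $[-\beta,\beta]$ and have mean zero. Two given teams are matched with probability $1/(n-1)$, and otherwise carry independent signs. For $i,j$ in different teams, the second component therefore contributes
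$$-\eta\,\frac{\alpha\beta^2(\varphi_{ij}-C_{ab})}{2(n-1)d\eta^2\Lambda}=-\theta(\varphi_{ij}-C_{ab}).\tag{A.3}$$

*Step 3: Counting.* If $i$ and $j$ share neither a group nor a team, then (A.1)–(A.3) give $t\Sigma_{ij}+A_{ij}=-s_is_j\theta R_{ij}$. Such a pair is broken. Consequently,
$$N_H\le\sum_a\frac{p_a^2}{2n_a}+\frac{p^2}{2n},$$
and so
$$\limsup_p\frac{N(\varepsilon_p,F_p)}{\theta\binom p2}\le\frac{\kappa+2\eta}{(1-\eta)^3}+\frac{2d\Lambda\eta}{\beta^2}.$$
Letting $\eta\to0$ along a sequence shows that the limit superior is almost surely at most $\kappa$.

**Lower bound.** Let $H$ attain $N=N(\varepsilon_p,F_p)$. By the upper bound, $N=o(p^2)$. We first show that
$$\frac1p\sum_i|\mu_i\Delta_i|\to0.\tag{A.4}$$
This is trivial for centered variables, so assume $\sup_p\varepsilon_p<1$. Fix a finite partition with $\varphi>0$ within cells. Let $\mathcal I$ be the set of variables in a given cell with $\Delta_i>0$, or the set of those with $\Delta_i<0$. Broken pairs in $\mathcal I$ have $A_{ij}<0$, and all entries of $A$ are at most $4$. Since $A\succeq(1-\varepsilon_p)\Delta\Delta^\top$,
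$$(1-\varepsilon_p)\Big(\sum_{i\in\mathcal I}|\Delta_i|\Big)^2\le\sum_{i,j\in\mathcal I}A_{ij}\le4(p+2N)=o(p^2).$$
Summing over the finitely many sets $\mathcal I$ proves (A.4).

Put $D_i^2=s_i^2+2|\mu_i\Delta_i|$, which is at least $A_{ii}$ by Lemma A.1, and put $u_i=s_i/D_i$. Then $0\le1-u_i\le|\mu_i\Delta_i|/s_i^2$. The $s_i$ are bounded away from zero, so (A.4) gives $\sum_{i\ne j}(1-u_iu_j)=o(p^2)$.

Let $K$ be an admissible kernel. Almost surely, the matrix $K(z_i,z_j)$ satisfies the conditions of Lemma A.2 for every $p$. Here $t\gamma_{ij}=\theta u_iu_j\varphi_{ij}$, so the lemma yields
$$p+2N\big(1+O(\theta)\big)\ \ge\ \theta\sum_{i\ne j}u_iu_jK(z_i,z_j)\varphi_{ij}=\theta p^2\Big(\iint K\varphi\,d\pi\,d\pi+o(1)\Big).$$
The last step uses the strong law for U-statistics with a bounded kernel (Hoeffding, 1961). Divide by $\theta p^2$ and use $p\theta\to\infty$. Taking a sequence of kernels that approaches the supremum in (3) shows that the limit inferior is almost surely at least $\kappa$. □

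### A.4 Proof of Corollary 1

The upper bound follows from $|K|\le1$. In the clustered case, let $f(z)$ be the standard basis vector indexed by the cluster of $z$, with a minus sign for reverse-scored variables. Then $K=\operatorname{sign}\varphi$ is admissible and attains the bound.

Put $\Gamma=\mathbb E[\lambda\lambda^\top/\|\lambda\|]$, whose trace is $\mathbb E\|\lambda\|$. The map $f(z)=\lambda/\|\lambda\|$ gives an admissible kernel with value $\operatorname{tr}(\Gamma^2)\ge(\operatorname{tr}\Gamma)^2/d$. The inequality is strict unless $\Gamma$ is a multiple of the identity. If it is such a multiple, then for any admissible kernel the Cauchy–Schwarz inequality gives
$$\iint K\varphi=\sum_l\big\|\mathbb E[\lambda f_l]\big\|^2\le\sum_l\ \sup_{\|y\|=1}(y^\top\Gamma y)\ \mathbb E\big[\|\lambda\|f_l^2\big]\le\frac{(\mathbb E\|\lambda\|)^2}{d}.\qquad\square$$

### A.5 Proof of Theorem 3

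Let $\tilde A_{ij}=A_{ij}/\big((1+|\mu_i|)(1+|\mu_j|)\big)$. Every product $\rho_{ij}\tilde A_{ij}$ is at most one. For a broken pair with $|\rho_{ij}|\ge r$, it is at most $-tvr^2$. If there are $q$ such pairs, positive semidefiniteness of both matrices gives
$$0\le\sum_{i,j}\rho_{ij}\tilde A_{ij}\le p^2-2q-2q\,tvr^2.$$
This is the first claim. Setting $q=\binom p2$ gives $1/t\ge(p-1)vr^2$, which proves (4).

For sharpness, let $L$ be a Hadamard matrix of order $h\ge2$, so that $h$ is even. Index the variables by pairs $(a,b)\in\{1,\dots,h\}^2$, and put $W_{ab,a'b'}=L_{ab'}L_{a'b}$. We consider response arrays $Z=PL$, where $P$ is one of three random signed permutation matrices.

For $P^+$ and $P^-$, draw a uniform perfect matching of $\{1,\dots,h\}$. For each matched pair $a<a'$, draw an independent uniform sign $\zeta$, and set $P^\pm_{aa'}=\zeta$ and $P^\pm_{a'a}=\pm\zeta$. Let $P^0$ be diagonal with independent uniform signs. In each case, $Z$ has entries $\pm1$ with mean zero. For distinct variables, the moments $\mathbb E[Z_{ab}Z_{a'b'}]$ are the following multiples of $W_{ab,a'b'}$:

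| | $P^-$ | $P^+$ | $P^0$ |
|---|---|---|---|
| $a\ne a'$ | $-1/(h-1)$ | $1/(h-1)$ | $0$ |
| $a=a'$, $b\ne b'$ | $-1/(h-1)$ | $-1/(h-1)$ | $1$ |

The first row holds because $a$ and $a'$ are matched with probability $1/(h-1)$ and otherwise carry independent signs. The second row uses $\sum_{e\ne a}L_{eb}L_{eb'}=-L_{ab}L_{ab'}$.

Under $F$, let all responses be zero with probability $1-v$. Otherwise, use $P^+L$ with conditional probability $(h-1)/(h+1)$ and $P^0L$ with conditional probability $2/(h+1)$. The variances are then $v$, and the off-diagonal covariances are $vW/(h+1)$.

Let $H$ be the law of $P^-L$. Off the diagonal,
$$t\Sigma+A=\Big(\frac{tv}{h+1}-\frac1{h-1}\Big)W.$$
All pairs are thus broken as soon as $1/t\ge v(h-1)/(h+1)=(p-1)vr^2$. □

### A.6 Proof of Corollary 2

By Lemma A.1, the survival curve is unchanged if $H$ is restricted to $\{-1,1\}^p$. These score vectors are attainable for all scale lengths. The same lemma shows that the curve depends on $F$ only through the means and the off-diagonal covariances. For the mean scores these are $\mu_i$ and $c_{ij}$, whatever the values of $J_1,\dots,J_p$. □
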